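# Exceptional Noise and the Six-Strata Threshold: Limits of Causal Effect Identification in Additive Noise Models under Pairwise Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2026a) study identification of the average treatment effect (ATE) from a selected sample when the outcome lies in a prescribed family and selection is either a pure truncation or bounded below. We determine how far these requirements can be relaxed in additive noise models. The noise density is unknown, continuous, positive and shared by both arms, and the covariate law is known. The selection probability is any product of unknown positive factors, each involving at most two of covariate, treatment and outcome. It need not be bounded below.

We construct an explicit list of noise laws, including the Gaussian and the Gumbel, for which no number of covariate strata identifies the ATE. The list is complete: for every other law, six strata identify the ATE for Lebesgue-almost every pair of regression functions. Six cannot be lowered. When the log-density is quartic, there is an open set of five-strata models in which treatment harms every stratum, each indistinguishable, under suitable selection, from a model in which it helps every stratum. For Laplace, logistic and Student noise the threshold is exactly three.

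## 1 Introduction

A unit often has to pass several filters before it appears in a dataset. When a filter depends on the outcome, comparisons within the sample can misstate the effect in the population (Heckman, 1979). The analyst seldom knows which filters acted or how severe they were.

**Example 1.1 (Three filters).** An agency evaluates the effect of job training $T$ on log earnings $Y$ across regions $X$. Invitations to a follow-up survey depend on region and treatment. Willingness to answer depends on region and earnings. Training providers and the benefits office lose records at different, earnings-dependent rates. No filter involves all three variables, but their product does.

Qiu et al. (2026a, Table 1) compare methods on six selection graphs, one for each nonempty proper subset of $\{X,T,Y\}$. Graphical adjustment (Correa et al., 2018) handles the graphs that leave out $Y$. Additive noise models handle selection on $Y$ alone (Zhang et al., 2016). For the remaining graphs, Qiu et al. prescribe the outcome family and require the selection probability to be an indicator or to stay above a positive floor. They leave weaker distributional assumptions to future work. The floor is itself restrictive, since it excludes logistic selection on an unbounded outcome.

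We let all six mechanisms act together, without a floor. We assume additive noise with an unknown continuous positive density common to both arms, and a known covariate law. In this setting our contributions are as follows.

**A complete list of counterexamples.** For an explicit list of noise laws the ATE is not identified, even if the law is known. For all other laws, six covariate strata identify it at almost every pair of regression functions, even if the law is unknown (Theorem 3.1).

**A matching lower bound on the number of strata.** With quartic log-density and five strata, even the sign of the effect is unidentified on an open set of models. Two strata are insufficient for every noise law (Theorem 3.2).

**Extensions.** Identification carries over to sufficiently rich continuous covariates (Corollary 3.7). For analytic log-densities, it survives an additional truncation that leaves overlapping outcome windows (Corollary 3.8).

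| Noise law | Strata needed to identify the ATE at almost every regression pair |
|---|---|
| Gaussian, Gumbel and the other laws in Proposition 3.4 | no number suffices |
| Quartic log-density | exactly 6 |
| Laplace, logistic, Student | exactly 3 |
| Any other continuous positive density | between 3 and 6 |

*Table 1: Results for additive noise under pairwise selection, with known covariate law. Appendix A reviews related work.*

## 2 Notations and Definitions

The covariate $X\in\mathbb R^d$ has a known law $P_X$, which may be discrete. The treatment $T\in\{0,1\}$ has an unknown propensity score $e(t\mid x)\in(0,1)$. The outcome is $Y=Y(T)$, and a unit is recorded only if $S=1$. A *noise density* is a continuous, strictly positive probability density on $\mathbb R$. All functions are measurable.

**Definition 2.1 (Outcome model).** An outcome model is a triple $\mathcal M=(p,f_0,f_1)$, where $p$ is a noise density and $\tau(x)=f_1(x)-f_0(x)$ is $P_X$-integrable. It specifies
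$$Y(t)=f_t(X)+\varepsilon_t,$$
where $\varepsilon_t$ has density $p$ and is independent of $(X,T)$. Its ATE is $\mathbb E\,\tau(X)$, which equals $\mathbb E[Y(1)-Y(0)]$ whenever $p$ has a mean.

**Definition 2.2 (Pairwise selection).** Selection is pairwise if
$$P(S=1\mid X=x,Y=y,T=t)=\pi_1(x,y)\,\pi_2(t,y)\,\pi_3(x,t)$$
for functions $\pi_1,\pi_2,\pi_3$ with values in $(0,1]$.

The observed law $P(X,Y,T\mid S=1)$ then has density proportional to
$$\pi_1(x,y)\,\pi_2(t,y)\,\pi_3(x,t)\,e(t\mid x)\,p(y-f_t(x)) \tag{1}$$
with respect to the product of $P_X$, Lebesgue measure and counting measure.

**Definition 2.3 (Identifiability).** Two outcome models are *confusable* if each can be given a propensity score and a pairwise selection so that their observed laws coincide. The ATE is *identified at* $\mathcal M$ if every outcome model confusable with $\mathcal M$ has the same ATE.

**Definition 2.4 (Number of strata).** Write $\xi(x)=(f_1(x),f_0(x))$. If $X$ takes $k$ values $x_1,\dots,x_k$, each with positive probability, the *configuration* is $(\xi(x_1),\dots,\xi(x_k))\in\mathbb R^{2k}$. We say that $k$ strata *suffice for* $p$ if, for every such $P_X$, the ATE is identified at Lebesgue-almost every configuration.

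**Discussion 2.5.** The target is the full-population effect, which Qiu et al. call s-ATE-full. Knowledge of $P_X$ is needed only to average $\tau(x)$, and it is unavoidable because $\pi_3$ can reweight the strata. The words "almost every" apply only to the true model. The competing model may have any noise density and any regression functions.

## 3 ATE Identifiability Conditions

Section 3.1 gives the condition on the noise and the two main theorems. Section 3.2 applies them to specific laws, and Section 3.3 relates them to earlier settings. All proofs are in Appendix B.

### 3.1 An Exact Condition and a Matching Lower Bound

Let $g=(\log p)''$, taken in the sense of distributions, so that no smoothness is required.

> **Condition 1 (Non-exceptional noise).** The distribution $g$ is not periodic, and there are no real constants $\alpha,\beta$ with $g''+\alpha g'+\beta g=0$.

**Theorem 3.1 (Characterization).** *Let $p$ be a noise density and let $k\ge6$. Under pairwise selection, $k$ strata suffice for $p$ if and only if $p$ satisfies Condition 1. More precisely:*

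1. **(Sufficiency)** *If Condition 1 holds, there is a Borel null set $N_p\subset\mathbb R^{12}$ with the following property. If a six-strata model with noise $p$ has its configuration outside $N_p$, then every model $(\tilde p,\tilde f_0,\tilde f_1)$ confusable with it satisfies*
$$\tilde f_0=f_0+s,\qquad \tilde f_1=f_1+s,\qquad \tilde p(y-s)\propto e^{cy}p(y)$$
*for some real $s$ and $c$. In particular, all six stratum effects are identified.*

2. **(Necessity)** *Suppose Condition 1 fails, and let $P_X$ be arbitrary. Every model with noise $p$, bounded $f_0,f_1$ and $\inf_x|\tau(x)|>0$ is confusable with a model that has the same noise density and a different ATE.*

**Theorem 3.2 (Lower bounds on the number of strata).** *Under pairwise selection, the following hold.*

1. *Let $\log p$ be a polynomial of degree four. Then $p$ satisfies Condition 1, but no $k\le5$ suffices. Indeed, for every $L>0$ there is a nonempty open set of five-strata configurations, with $\tau<-L$ in every stratum, each of which is confusable with a model that has a quartic log-density and $\tilde\tau>L$ in every stratum.*
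2. *Two strata do not suffice for any noise density.*

**Discussion 3.3 (Intuition).** Pairwise selection can change everything in the log of (1) except its three-way interaction. Each stratum therefore reveals only the function
$$y\mapsto\int_{f_0(x)}^{f_1(x)}g(y-u)\,du,$$
up to an unknown term common to all strata. As the two endpoints vary, these functions sweep out a surface. If $g$ solves a second-order equation, the surface is flat and can slide within itself. Under Condition 1 it is rigid. The count of six arises because two strata leave a three-parameter family of competitors, three more strata use up those parameters, and the sixth removes what remains.

### 3.2 Instantiation for Specific Noise Laws

**Proposition 3.4 (The exceptional laws).** *A noise density fails Condition 1 if and only if it is a Gaussian density times a positive periodic function, or its logarithm is an affine function plus one of*
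$$\beta_1e^{\lambda_1y}+\beta_2e^{\lambda_2y},\qquad(\beta_1+\beta_2y)e^{\lambda_1y},\qquad\beta_1y^2+\beta_2e^{\lambda_1y},$$
*with real parameters.*

Non-Gaussianity is therefore not enough for identification. The list contains the Gumbel law and the laws of the logarithms of gamma and inverse Gaussian variables.

For many other laws, the second bound of Theorem 3.2 is attained. Call $g$ *mean-periodic* if $\nu*g=0$ for some nonzero compactly supported distribution $\nu$.

**Proposition 3.5 (Cases where three strata suffice).** *If $g$ is not mean-periodic, every $k\ge3$ suffices for $p$. This covers the Laplace, logistic and Student laws, and finite mixtures of two or more distinct Gaussians with a common variance.*

The next proposition shows that our remaining restrictions cannot simply be dropped.

**Proposition 3.6 (Cases beyond the model).** *Let $P_X$ be arbitrary.*

1. *If the selection probability may be any positive function of $(x,y,t)$, any two outcome models are confusable.*
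2. *If competitors may use different noise densities in the two arms, the ATE is not identified at any model whose noise has a finite moment generating function near zero.*
3. *Even within Definitions 2.1 and 2.2, the ATE is not identified if $f_0$ is constant, or if $p$ is bounded and $\tau$ is a nonzero constant.*

### 3.3 Connections to Conditions in Prior Work

Finitely many strata are the basic case, and continuous covariates reduce to it.

**Corollary 3.7 (Continuous covariates).** *Let $p$ satisfy Condition 1, and let selection be pairwise. The ATE, and $\tau(x)$ for $P_X$-almost every $x$, are identified in each of the following cases:*

1. *$(f_1(X),f_0(X))$ has a density on $\mathbb R^2$. For example, $X$ has a density and $f_0,f_1$ are affine with linearly independent slopes.*
2. *$X$ is scalar with a density, and $f_0,f_1$ are polynomials of degree at most $D$, where $D\ge5$, with coefficients outside a Lebesgue-null set.*

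Propositions 3.3 and 3.5 of Qiu et al. (2026a) treat deterministic and nondeterministic selection separately. For analytic noise we can combine the two. Given a region $\mathcal B$ of triples $(x,y,t)$, let
$$J_x=\{y:(x,y,0)\in\mathcal B\text{ and }(x,y,1)\in\mathcal B\}.$$

**Corollary 3.8 (Truncation together with pairwise selection).** *Restrict true and competing models to real-analytic $\log p$, and allow each to multiply its pairwise selection probability by the indicator of an unknown region. Suppose that, for the true region, $J_x\cap J_{x'}$ has positive Lebesgue measure for all $x,x'$. Then Theorem 3.1(1) and Corollary 3.7 remain valid. In particular, they apply whenever $\log p$ is a polynomial of degree at least four.*

**Discussion 3.9.** Our assumptions and those of Qiu et al. are not nested, since they allow non-additive outcomes and a single filter on all three variables. Gaussian outcomes are identified under their floor, and Theorem 3.1 shows that this conclusion fails without one.

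Laplace noise behaves in the opposite way. Their Proposition 3.5 lists the Laplace family, but its proof treats only unequal scales. Two Laplace laws that differ by a small shift have a density ratio uniformly close to one, so a three-variable filter can confuse them while respecting the floor. Under pairwise selection, our Proposition 3.5 identifies the effect generically with no floor at all.

## 4 Conclusion

For additive noise under pairwise selection, with a known covariate law, we found exactly which noise laws permit generic identification of the ATE. Six strata are enough for all of them, and quartic log-densities show that five are not. Identification comes from variation of the regression functions across strata, which takes the place of a prescribed family and a floor on selection.

**Limitation and future work.** These are population-level results, and we give no estimator or rate. The null set $N_p$ is not described explicitly. For mean-periodic $g$ satisfying Condition 1, outside the quartic case, we locate the threshold only between three and six.

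## References

Bareinboim, E. and Pearl, J. Controlling selection bias in causal inference. *AISTATS*, 2012.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A., and Zampetakis, M. What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194, 2025.

Correa, J., Tian, J., and Bareinboim, E. Generalized adjustment under confounding and selection biases. *AAAI*, 2018.

Didelez, V., Kreiner, S., and Keiding, N. Graphical models for inference under outcome-dependent sampling. *Statistical Science*, 25, 2010.

Griffiths, P. Variations on a theorem of Abel. *Inventiones Mathematicae*, 35, 1976.

Grünbaum, B. *Convex Polytopes*, 2nd ed. Springer, 2003.

Heckman, J. Sample selection bias as a specification error. *Econometrica*, 47, 1979.

Hirano, K., Imbens, G., Ridder, G., and Rubin, D. Combining panel data sets with attrition and refreshment samples. *Econometrica*, 69, 2001.

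Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.

Kouridakis, A., Mehrotra, A., Kalavasis, A., and Caramanis, C. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

Little, J. Translation manifolds and the converse of Abel's theorem. *Compositio Mathematica*, 49, 1983.

Ma, T., Verchand, K., Berrett, T., Wang, T., and Samworth, R. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

Ma, T., Verchand, K., Gao, C., and Samworth, R. Adaptive confidence intervals with missing data. arXiv:2609.28336, 2026.

Miao, W., Ding, P., and Geng, Z. Identifiability of normal and normal mixture models with nonignorable missing data. *JASA*, 111, 2016.

Pereira, J. V. and Pirio, L. *An Invitation to Web Geometry*. Springer, 2015.

Qiu, Y., Kovačević, F., Huang, S., Spirtes, P., and Locatello, F. Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430, 2026a.

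Qiu, Y., Montagna, F., Huang, S., and Locatello, F. Causal discovery under hard selection bias: A new robust score-matching approach. arXiv:2610.18075, 2026b.

Schwartz, L. Théorie générale des fonctions moyenne-périodiques. *Annals of Mathematics*, 48, 1947.

Sontag, E. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

Xu, G., Liu, H., Tong, L., and Kailath, T. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43, 1995.

Zhang, K. and Hyvärinen, A. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

Zhang, K., Zhang, J., Huang, B., Schölkopf, B., and Glymour, C. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*, 2016.

## A Related Works

**Additive noise under selection.** The closest earlier work is Zhang et al. (2016), who give conditions for recovering an additive noise model when selection depends on the outcome alone. Here the dependence on the outcome may also change arbitrarily across strata and, through a second factor, across arms. Qiu et al. (2026b) use derivatives of the log-density to recover the graph of an additive noise model under pure truncation. Describing unidentifiable noise laws by a differential equation goes back to Hoyer et al. (2008) and Zhang and Hyvärinen (2009), who study causal direction.

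**Truncated and missing data.** Cai et al. (2025) give the distribution-class criterion on which Qiu et al. (2026a) build. Kouridakis et al. (2026) learn linear regressions with Gaussian noise under an unknown truncation of the outcome. Ma et al. (2024, 2026) obtain rates and confidence intervals under bounded departures from missingness completely at random. Miao et al. (2016) identify normal and normal-mixture outcomes under restricted response mechanisms. Hirano et al. (2001) exclude an interaction from the attrition mechanism and use refreshment samples. To our knowledge, neither the classification in Theorem 3.1 nor the threshold of six has appeared before.

**Borrowed ideas.** Lemma B.1 is a three-variable form of the invariance of odds ratios under selection (Didelez et al., 2010; Bareinboim and Pearl, 2012). Eliminating an unknown function by cross-convolution comes from blind channel identification (Xu et al., 1995). Our dimension count is in the spirit of Sontag (2002). Lemma B.3 adapts Lie's analysis of surfaces that are sums of two curves in two ways; see Little (1983).

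## B Definitions and Proofs

### B.1 More Definitions and Tools

Write $h=\log p$, and mark the competing model with a tilde. For a compactly supported distribution $\nu$, let $\hat\nu(z)=\langle\nu,e^{uz}\rangle$. This is an entire function of $z$, and $\operatorname{ord}_\lambda$ denotes the order of vanishing at $\lambda$. For $\xi=(a,b)$ put
$$\chi_\xi=\mathbf 1_{[b,\infty)}-\mathbf 1_{[a,\infty)},\qquad \sigma(\xi)=\hat\chi_\xi=\int_b^ae^{uz}\,du .$$

**Lemma B.1 (Reduction).** *Two outcome models are confusable if and only if*
$$\chi_{\xi(x)}*g-\chi_{\tilde\xi(x)}*\tilde g\quad\text{is the same for all $x$ in a set of full $P_X$-measure.}\tag{B.1}$$

*Proof.* Define the continuous function
$$D_x(y)=h(y-f_1(x))-h(y-f_0(x))-\tilde h(y-\tilde f_1(x))+\tilde h(y-\tilde f_0(x)).$$
The distribution in (B.1) is $-D_x'$.

Suppose the observed laws agree. Dividing (1) at $t=1$ by (1) at $t=0$ cancels $\pi_1$. Hence $D_x(y)=\alpha(x)+\beta(y)$ almost everywhere, for some functions $\alpha,\beta$. By Fubini's theorem and continuity, $D_x-D_{x'}$ is constant for all $x,x'$ in a set of full measure. This is (B.1).

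Conversely, (B.1) gives $D_x(y)=\alpha(x)+\beta(y)$ on that set, with $\beta=D_{x_0}$ for a fixed $x_0$. Therefore
$$\frac{p(y-f_t(x))}{\tilde p(y-\tilde f_t(x))}=F_1F_2F_3,\qquad F_1=\frac{p(y-f_0(x))}{\tilde p(y-\tilde f_0(x))},\quad F_2=e^{t\beta(y)},\quad F_3=e^{t\alpha(x)}.$$
Take $\pi_j=1/(1+F_j)$, $\tilde\pi_j=F_j/(1+F_j)$ and a common propensity score. The two versions of (1) then coincide. ∎

For a configuration $\xi_i=(a_i,b_i)$, put $\phi_i=\chi_{\xi_i}-\chi_{\xi_1}$ and $\Phi_i=\hat\phi_i=\sigma(\xi_i)-\sigma(\xi_1)$. Then (B.1) reads
$$\phi_i*g=\tilde\phi_i*\tilde g\quad\text{for all }i.\tag{B.2}$$
Call a competing configuration a *shift* if $\tilde\xi_i=(a_i+s,b_i+s)$ for all $i$, and a *swap* if $\tilde\xi_i=(b_i+s,a_i+s)$ for all $i$. In both cases $s$ is a single real number.

We use two classical theorems. For a distribution $G$, let $m_G(\lambda)\in\{0,1,\dots,\infty\}$ be the least value of $\operatorname{ord}_\lambda\hat\nu$ over compactly supported $\nu$ with $\nu*G=0$.

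**Fact S (Schwartz, 1947).** *Every closed translation-invariant subspace of $C^\infty(\mathbb R)$ is the closed span of the functions $y^je^{-\lambda y}$ that it contains.*

Apply this to the space generated by the convolutions of $G$ with test functions. A compactly supported $\nu$ annihilates $y^je^{-\lambda y}$ exactly when $\operatorname{ord}_\lambda\hat\nu>j$. Hence
$$\nu*G=0\iff\operatorname{ord}_\lambda\hat\nu\ge m_G(\lambda)\ \text{ for all }\lambda\in\mathbb C.\tag{B.3}$$

**Fact L (the Lie–Darboux converse of Abel's theorem; Griffiths, 1976; Pereira and Pirio, 2015, Chapter 4).** *Let $C_1,\dots,C_n$ be germs of smooth complex curves in $\mathbb P^2$ that meet a line $\ell_0$ transversally at distinct points. Let $\omega_j$ be a nonzero holomorphic 1-form on $C_j$, and put $P_j(\ell)=\ell\cap C_j$ for lines $\ell$ near $\ell_0$. If $\sum_jP_j^*\omega_j=0$, then an algebraic curve of degree $n$ contains all the $C_j$ and carries a rational 1-form that restricts to $\omega_j$ on each $C_j$.*

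**Lemma B.2 (Analytic sections).** *Let $Z$ be the common zero set of countably many real-analytic functions on an open subset of $\mathbb R^k\times\mathbb R^l$. Its projection to $\mathbb R^k$ is $\sigma$-compact. If the projection is not null, then $Z$ contains the graph of an analytic map on a nonempty open subset of $\mathbb R^k$.*

*Proof.* The set $Z$ is locally closed, hence $\sigma$-compact, and so is its projection.

On a connected analytic manifold, any such zero set is a countable union of analytic submanifolds. We show this by induction on the dimension. It is clear if all the functions vanish identically. Otherwise take one of them, $F\not\equiv0$. In charts, its zeros are covered by the countably many hypersurfaces $\{\partial^\alpha F=0,\ d\,\partial^\alpha F\ne0\}$, and the induction hypothesis applies to their components.

If the projection of $Z$ is not null, one of these submanifolds has a non-null image. By Sard's theorem the projection is a submersion at some point of it. The implicit function theorem gives the required map. ∎

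**Lemma B.3 (Shifts and swaps).** *Outside a Borel null set of triples $(\xi_1,\xi_2,\xi_3)$, the following holds. If (B.2) is satisfied, the competitor is not a swap. If it is a shift by $s$, then $\tilde p(y-s)\propto e^{cy}p(y)$ for some $c$.*

*Proof.* For almost every $(\xi_1,\xi_2)$, the function $\Phi_2$ is nonzero and has countably many zeros. For each zero $\lambda$, the map $\xi_3\mapsto\Phi_3(\lambda)$ is analytic and nonconstant, so it vanishes only on a null set. The triples for which $\Phi_2$ and $\Phi_3$ share a zero thus form a $\sigma$-compact null set. Outside it, (B.3) shows that $\phi_2*G=\phi_3*G=0$ forces $G=0$.

For a shift, apply this to $G=g-\tilde g(\cdot-s)$. Then $h(y)-\tilde h(y-s)$ is affine, as claimed. For a swap, apply it to $G=g+\tilde g(\cdot-s)$. Then $\sqrt{p(y)\tilde p(y-s)}$ is the exponential of an affine function. This is impossible, since that function is integrable by Cauchy–Schwarz. ∎

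### B.2 Proof of Theorems

**Proof Sketch (Sufficiency).** Fact S turns (B.2) into analytic equations that no longer involve $\tilde p$. Fact L shows that only shifts and swaps can satisfy them while one stratum moves freely in the plane. A dimension count produces such a freely moving stratum if failure occurs on a set of positive measure.

**Proof Sketch (Necessity).** We move every $\xi(x)$ so that $\chi_{\xi(x)}*g$ changes by a common amount and every effect changes in the same direction.

#### Proof of Theorem 3.1 (Sufficiency)

Assume Condition 1. If $g$ is mean-periodic, let $\Lambda=\{\lambda:m_g(\lambda)>0\}$, which is countable. Otherwise $m_g\equiv\infty$, and we let $\Lambda=\{0\}$. Define the algebra
$$\mathcal R=\prod_{\lambda\in\Lambda}\mathbb C[[z-\lambda]]\big/\big((z-\lambda)^{m_g(\lambda)}\big),$$
where an infinite exponent means that no quotient is taken. Entire functions map to $\mathcal R$ through their Taylor series. In both cases, $\nu*g=0$ if and only if $\hat\nu=0$ in $\mathcal R$. An equation in $\mathcal R$ is a countable list of scalar equations. An element is invertible exactly when its value at each $\lambda\in\Lambda$ is nonzero.

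Condition 1 has two consequences.

- For real $s$, the equality $e^{sz}=1$ in $\mathcal R$ forces $s=0$, because $g$ is not periodic.
- We have $\sum_{\lambda\in\Lambda}m_g(\lambda)\ge3$. Otherwise a monic quadratic vanishes in $\mathcal R$, so $g$ solves a monic second-order equation. Taking real parts makes its coefficients real.

Fix a cubic polynomial $q$ with roots in $\Lambda$ and $\operatorname{ord}_\lambda q\le m_g(\lambda)$. Then $R=\mathbb C[z]/(q)$ is a three-dimensional quotient of $\mathcal R$. For every $u\in\mathbb C$, the elements $e^{uz},ze^{uz},z^2e^{uz}$ form a basis of $R$. Consequently the entire function
$$\Delta(a,b)=\det(e^{az},ze^{az},e^{bz})$$
is not identically zero, since its second derivative in $b$ is nonzero at $b=a$. Wherever $\Delta(a,b)\neq0$, the map $\sigma:\mathbb R^2\to R$ is an immersion, because $d\sigma=e^{az}da-e^{bz}db$.

**Lemma B.4 (Rigidity).** *Let $U\subset\mathbb R^2$ be open and connected. Let $(A,B):U\to\mathbb R^2$ be analytic, with Jacobian determinant not identically zero. Suppose that, for fixed $M,V\in\mathcal R$,*
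$$\sigma(A,B)=M\sigma(a,b)+V\quad\text{in }\mathcal R,\qquad(a,b)\in U.$$
*Then $V=0$, and for some real $s$ one of the following holds:*

- *$M=e^{sz}$ and $(A,B)=(a+s,b+s)$ on $U$;*
- *$M=-e^{sz}$ and $(A,B)=(b+s,a+s)$ on $U$.*

*Proof.* If $M(\lambda)=0$ for some $\lambda\in\Lambda$, then $\sigma(A,B)(\lambda)$ is constant while $(A,B)$ covers an open set. This is impossible, so $M$ has an inverse $N$. Differentiation gives
$$e^{az}da-e^{bz}db-Ne^{Az}dA+Ne^{Bz}dB=0.\tag{B.4}$$

We first read (B.4) in $R$. Choose a point of $U$ at which the Jacobian and $\Delta(a,b)\Delta(b,a)\Delta(A,B)\Delta(B,A)$ are nonzero. Extend $A,B$ holomorphically to a small connected complex neighbourhood on which this remains true. Equation (B.4) persists there.

In the projective plane $\mathbb P(R)$, consider the immersed curves
$$\gamma(u)=[e^{uz}],\qquad\tilde\gamma(u)=[Ne^{uz}],\qquad u\in\mathbb C.$$
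Let $\ell(a,b)$ be the line through the distinct points $\gamma(a)$ and $\gamma(b)$. Since $dA$ and $dB$ are independent, (B.4) puts the distinct points $\tilde\gamma(A)$ and $\tilde\gamma(B)$ on this line. The four conditions on $\Delta$ say that the line meets all four arcs transversally. In particular, $(a,b)$ are local coordinates on the space of lines. Fix a root $\lambda$ of $q$.

*Step 1: two of the four points coincide identically.* Suppose not. After moving the base point, the four points are distinct. Evaluating (B.4) at $z=\lambda$ gives the hypothesis of Fact L, with the forms
$$e^{\lambda u}du,\quad-e^{\lambda u}du,\quad-N(\lambda)e^{\lambda u}du,\quad N(\lambda)e^{\lambda u}du$$
on the four arcs. Let $\omega$ be the resulting rational form. By the identity theorem, the irreducible component that contains the first arc contains all of $\gamma(\mathbb C)$. Hence $\gamma^*\omega$ is a meromorphic form on $\mathbb C$. It equals $e^{\lambda u}du$ near $a$ and $-e^{\lambda u}du$ near $b$, a contradiction.

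*Step 2: the other two points also coincide.* Exchanging $a$ with $b$, or $A$ with $B$, only changes the sign of $N$ in (B.4). So we may assume $\gamma(a)=\tilde\gamma(A)$ identically. Then $Ne^{(A-a)z}$ is a nonzero scalar $\kappa(a,b)$ in $R$. Differentiating gives $d\kappa=\kappa z\,d(A-a)$. As $1$ and $z$ are independent, both $\kappa$ and $s=A-a$ are constant. Now $\tilde\gamma(B)=\gamma(B-s)$, and (B.4) becomes
$$(1-\kappa)e^{az}da-e^{bz}db+\kappa e^{(B-s)z}dB=0.$$

Suppose $\gamma(b)\neq\gamma(B-s)$ at some point. Then the last equation forces $\kappa\ne1$, and $\gamma(a),\gamma(b),\gamma(B-s)$ are distinct. Apply Fact L to these three arcs of $\gamma$. One meromorphic form on $\mathbb C$ then agrees, on three open sets, with $e^{\lambda u}du$ multiplied by $1-\kappa$, by $-1$ and by $\kappa$. Thus $1-\kappa=-1=\kappa$, which is impossible.

Hence $\gamma(b)=\tilde\gamma(B)$ identically. The argument just used for $A-a$ shows that $B-b$ is constant.

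*Step 3: return to $\mathcal R$.* Undo the exchanges. By analyticity, $(A,B)$ equals $(a+s,b+s')$ or $(b+s,a+s')$ throughout $U$, with $s,s'$ real. Comparing the coefficients of $da$ and $db$ in (B.4), now in $\mathcal R$, gives $M=e^{sz}=e^{s'z}$ in the first case and $M=-e^{sz}=-e^{s'z}$ in the second. Therefore $s=s'$, and substitution gives $V=0$. ∎

**Lemma B.5 (Generic injectivity).** *There is a null set $N_0\subset\mathbb R^2$ such that, for $\xi\notin N_0$, the equality $\sigma(\tilde\xi)=\sigma(\xi)$ in $\mathcal R$ implies $\tilde\xi=\xi$.*

*Proof.* Otherwise Lemma B.2, applied on the open set $\{\tilde\xi\ne\xi\}$, gives an analytic solution $\tilde\xi(\xi)\neq\xi$ on a disc. By the chain rule, its Jacobian is nonzero wherever $\sigma:\mathbb R^2\to R$ is an immersion. Lemma B.4 with $M=1$ gives $1=\pm e^{sz}$. Squaring shows that $s=0$, so the sign is positive and $\tilde\xi=\xi$. This is a contradiction. ∎

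We now prove part 1 of the theorem.

**Step A: eliminate the competing noise.** For almost every configuration, $\Phi_2$ has no zero on the countable set $\Lambda$. Take such a configuration and a competitor satisfying (B.2). Since $\phi_2*g\ne0$,
$$\tilde\Phi_2\text{ is not the zero function.}\tag{B.5}$$
By (B.2) and commutativity of convolution, $\phi_2*\tilde\phi_i-\phi_i*\tilde\phi_2$ annihilates both $g$ and $\tilde g$. Its transform $H_i=\Phi_2\tilde\Phi_i-\Phi_i\tilde\Phi_2$ therefore satisfies
$$H_i=0\quad\text{in }\mathcal R,\qquad i=3,\dots,6.\tag{B.6}$$
This loses information where $\tilde\Phi_2$ vanishes, so we also prove
$$\operatorname{ord}_\lambda H_i\ge\operatorname{ord}_\lambda\tilde\Phi_2+\operatorname{ord}_\lambda q\quad\text{at every root $\lambda$ of }q.\tag{B.7}$$

If $\tilde g$ is not mean-periodic, then $H_i$ is the zero function and (B.7) is clear. Otherwise write $\tilde m=m_{\tilde g}(\lambda)<\infty$ and $j=\operatorname{ord}_\lambda\tilde\Phi_2$. Choose $\nu$ with $\nu*\tilde g=0$ and $\operatorname{ord}_\lambda\hat\nu=\tilde m$. By the Paley–Wiener–Schwartz theorem, $\hat\nu/(z-\lambda)^{\min(j,\tilde m)}$ is the transform of a compactly supported distribution $\nu_1$. By (B.2) and (B.3),
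$$\nu_1*\phi_2*g=\nu_1*\tilde\phi_2*\tilde g=0.$$
Since $\Phi_2(\lambda)\ne0$, it follows that $\tilde m-\min(j,\tilde m)\ge m_g(\lambda)\ge\operatorname{ord}_\lambda q\ge1$. Hence $\tilde m\ge j+\operatorname{ord}_\lambda q$. As $\operatorname{ord}_\lambda H_i\ge\tilde m$, this proves (B.7).

**Step B: count dimensions.** Call a pair of six-strata configurations *bad* if it satisfies (B.5)–(B.7) and the second configuration is neither a shift nor a swap of the first. Let $N_1$ be the set of first members of bad pairs. We claim that $N_1$ is null.

Shifts and swaps form a closed set. Once the orders of $\tilde\Phi_2$ at the roots of $q$ are fixed, the bad pairs therefore form a set of the kind in Lemma B.2. There are countably many choices of these orders, so $N_1$ is $\sigma$-compact. By Fubini's theorem, it is enough to fix $\xi_1,\xi_2\notin N_0$ with $\Phi_2$ invertible in $\mathcal R$, and to show that the corresponding section of $N_1$ is null in $\mathbb R^8$.

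Suppose it is not. Adding a constant to all coordinates of the competitor preserves badness, so we may require $\tilde b_1=0$. Lemma B.2 gives an open set $W\subset\mathbb R^8$ and an analytic map that assigns a bad competitor to each $(\xi_3,\dots,\xi_6)\in W$. Consider
$$\theta=(\tilde a_1,\tilde a_2,\tilde b_2):W\to\mathbb R^3.$$
The rank of $d\theta$ attains its maximum on a nonempty open set. Choose a point $w$ of that set with $\xi_3,\dots,\xi_6\notin N_0$.

Near $w$, the level set of $\theta$ is an analytic manifold of dimension at least $5$. Its tangent space at $w$ projects onto at least one of the four coordinate planes, since otherwise its dimension would be at most $4$. Let this be the plane of $\xi_i$. The level set then contains an analytic surface through $w$, parametrized by $\xi_i$ in a disc $U$.

On this surface $\tilde\xi_1$ and $\tilde\xi_2$ are constant. So are the elements
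$$M=\tilde\Phi_2/\Phi_2,\qquad V=\sigma(\tilde\xi_1)-M\sigma(\xi_1)$$
of $\mathcal R$. By (B.6) and these definitions,
$$\sigma(\tilde\xi_j)=M\sigma(\xi_j)+V,\qquad j=1,\dots,6.\tag{B.8}$$

We check that the Jacobian of $\xi_i\mapsto\tilde\xi_i$ is not identically zero on $U$. If it were, the constant rank theorem would give a regular arc in $\{\Delta\ne0\}$ along which $\tilde\xi_i$ is constant. At two points $\xi_i,\xi_i'$ of this arc, the functions $H_i$ differ by $(\sigma(\xi_i')-\sigma(\xi_i))\tilde\Phi_2$. By (B.7), $\sigma(\xi_i')=\sigma(\xi_i)$ in $R$. This contradicts the fact that $\sigma$ is an immersion there.

Lemma B.4 now gives $M=\pm e^{sz}$ and $V=0$. At $w$, subtract $s$ from all coordinates of the competitor, and exchange the arms if the sign is negative. Equation (B.8) becomes $\sigma(\tilde\xi_j)=\sigma(\xi_j)$ for all six $j$, so $\tilde\xi_j=\xi_j$ by Lemma B.5. The original competitor at $w$ was therefore a shift or a swap. This contradicts badness and proves the claim.

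**Step C: conclude.** Let $N_p$ be the union of $N_1$, the null set excluded in Step A, and the configurations excluded by Lemma B.3. Outside $N_p$, Steps A and B show that every confusable competitor is a shift or a swap. Lemma B.3 rules out swaps and gives the form of $\tilde p$.

For $k>6$, almost every configuration has all its six-strata subconfigurations outside $N_p$. Relation (B.1) holds for each of them, so every stratum effect is identified. ∎

#### Proof of Theorem 3.1 (Necessity)

We keep $\tilde p=p$.

Suppose first that $g$ has a period $P\neq0$. Put $\tilde f_1=f_1+P$ and $\tilde f_0=f_0$. The distribution $\chi_{(P,0)}*g$ has derivative $g-g(\cdot-P)=0$, so it is constant. The difference $(\chi_{\tilde\xi(x)}-\chi_{\xi(x)})*g$ is a translate of this constant. Thus (B.1) holds, and the ATE changes by $P$.

Suppose next that $g$ is not periodic. By Proposition 3.4, whose proof does not use this theorem,
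$$g(y-u)=e^{\lambda u}\big(g_1(y)+g_2(y)\,r(u)\big)$$
for some functions $g_1,g_2$ and a real $\lambda\ne0$, where either $r(u)=u$ or $r(u)=e^{\mu u}$ with $\mu\neq0$ real. In both cases $r$ is strictly monotone. Hence $\chi_{(a,b)}*g=I_1g_1+I_2g_2$, where
$$I_1=\int_b^ae^{\lambda u}du,\qquad I_2=\int_b^ae^{\lambda u}r(u)\,du.$$
On $\{a\ne b\}$, consider the flow
$$\dot a=\frac{e^{-\lambda a}}{r(a)-r(b)},\qquad\dot b=\frac{e^{-\lambda b}}{r(a)-r(b)}.$$
Along it, $\dot I_1=0$ and $\dot I_2=1$. Moreover,
$$\dot a-\dot b=\frac{e^{-\lambda a}-e^{-\lambda b}}{r(a)-r(b)}$$
has one strict sign on all of $\{a\ne b\}$, being a ratio of increments of strictly monotone functions.

The points $\xi(x)$ lie in a compact subset of $\{a\ne b\}$. The flow therefore exists for a common time $\eta>0$ and stays bounded. Let $\tilde\xi(x)$ be its endpoint. Then $(\chi_{\tilde\xi(x)}-\chi_{\xi(x)})*g=\eta g_2$ for all $x$, so (B.1) holds. Every effect has moved strictly in the same direction, so the ATE has changed.

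With finitely many strata, almost every configuration has all effects nonzero. Hence no $k$ suffices. ∎

#### Proof of Theorem 3.2

**(1)** A translation of $p$ can be absorbed into $f_0$ and $f_1$, so assume $g(y)=-C(y^2+\kappa)$ with $C>0$. A polynomial of degree at least two is not periodic. Comparing leading terms shows that it solves no equation $g''+\alpha g'+\beta g=0$. Thus Condition 1 holds.

Describe a stratum by its effect $\tau=a-b$ and its midpoint $m=(a+b)/2$. Direct integration gives
$$\chi_\xi*g=-C\tau\Big((y-m)^2+\frac{\tau^2}{12}+\kappa\Big).$$
For parameters $v,w,\alpha\in\mathbb R$ and $c>0$, define a competitor by
$$\tilde g(y)=-Cc\,(y^2+\kappa+\alpha),\qquad\tilde\tau=\frac{\tau+v}{c},\qquad\tilde m=\frac{\tau m+w}{\tau+v}.$$
This $\tilde g$ is the second derivative of a quartic log-density. Substitution gives
$$\frac1C\big(\chi_\xi*g-\chi_{\tilde\xi}*\tilde g\big)=vy^2-2wy+v(\kappa+\alpha)+G(\tau,m),$$
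where
$$G(\tau,m)=\frac{(\tau m+w)^2}{\tau+v}-\tau m^2+\frac{(\tau+v)^3}{12c^2}-\frac{\tau^3}{12}+\alpha\tau.$$
By Lemma B.1, the models are confusable if $G(\tau_i,m_i)=\beta$ in all five strata, for some $\beta$. These are five equations in the five unknowns $(\beta,\alpha,c,w,v)$.

Put $K=3L$ and start from $(\beta,\alpha,c,w,v)=(K^3/12,\,K^2/4,\,1,\,0,\,K)$. At these values,
$$G-\beta=K\tau\Big(\frac{\tau+2K}{4}-\frac{m^2}{\tau+K}\Big).$$
This vanishes on the arc
$$m=\tfrac12\sqrt{(\tau+K)(\tau+2K)},\qquad-2L<\tau<-L,$$
on which $\tilde\tau=\tau+3L>L$. Along the arc, the derivatives of $G-\beta$ in the five unknowns are
$$-1,\qquad\tau,\qquad-\frac{(\tau+K)^3}{6},\qquad\tau\sqrt{\frac{\tau+2K}{\tau+K}},\qquad\frac{(\tau+K)^2}{4}-\frac{\tau^2(\tau+2K)}{4(\tau+K)}.$$

These functions of $\tau$ are linearly independent. The fourth is the only one that is not rational. Among the others, only the fifth has a pole, and the first three are polynomials of distinct degrees. We can therefore choose five points of the arc at which the $5\times5$ matrix of derivatives is invertible.

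By the implicit function theorem, the five equations have a nearby solution for every configuration in an open neighbourhood of this one in $\mathbb R^{10}$. On a small enough neighbourhood, the inequalities $c>0$, $\tau_i<-L$ and $\tilde\tau_i>L$ persist. Deleting strata gives such an open set for every $k<5$ as well.

**(2)** Keep $\tilde p=p$, and put $\tilde\xi_1=(a_1,a_2)$ and $\tilde\xi_2=(b_1,b_2)$. Both $\phi_2$ and $\tilde\phi_2$ are compactly supported with derivative $\delta_{a_1}+\delta_{b_2}-\delta_{a_2}-\delta_{b_1}$. They are therefore equal, and (B.2) holds. Both effects change by $b_1-a_2$, which is nonzero for almost every configuration. ∎

### B.3 Proof of Propositions

**Proof of Proposition 3.4.** If $g$ has period $P$, then $h(y+P)-h(y)$ is affine. So $h$ is a polynomial of degree at most two plus a continuous periodic function. Integrability forces a negative quadratic coefficient.

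If $g''+\alpha g'+\beta g=0$, then $g$ is a classical solution. Non-real characteristic roots would make $h$ an affine function plus $Ce^{\rho y}\cos(\omega y+\varphi)$, with $C\ge0$ and $\omega\neq0$. On the periodic set where the cosine is nonnegative, $p$ would then dominate the exponential of an affine function, and its integral would diverge. So the roots are real. A double root at zero makes $h$ a polynomial of degree at most three, and integrability makes it quadratic. In the other cases, integrating twice gives the three listed forms.

The converse follows by differentiating twice. ∎

**Proof of Proposition 3.5.** It is enough to identify all effects for almost every configuration of three strata. Assume that its six coordinates are linearly independent over $\mathbb Q$ and that Lemma B.3 applies. Put
$$\mu_i=-\phi_i'=\delta_{a_i}-\delta_{b_i}-\delta_{a_1}+\delta_{b_1},\qquad i=2,3,$$
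and define $\tilde\mu_i$ in the same way for a competitor. By (B.2), $\mu_2*\tilde\mu_3-\mu_3*\tilde\mu_2$ annihilates $g$. Since $g$ is not mean-periodic,
$$\mu_2*\tilde\mu_3=\mu_3*\tilde\mu_2.$$
Also $\tilde\mu_2\neq0$, because $\tilde\mu_2*\tilde g=\mu_2*g\ne0$.

The twelve coordinates of the two configurations generate a subgroup of $\mathbb R$ isomorphic to some $\mathbb Z^n$. Finitely supported measures on it form a Laurent polynomial ring, which has unique factorization. We use two standard facts. The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. A Minkowski summand of a simplex is a point or a positively scaled translate of that simplex (Grünbaum, 2003, Chapter 15).

By rational independence, the Newton polytopes $T_2,T_3$ of $\mu_2,\mu_3$ are tetrahedra whose edges span different subspaces. Their only common summands are points, so $\mu_2$ and $\mu_3$ are coprime. Hence $\tilde\mu_i=\rho*\mu_i$ for $i=2,3$, with a single nonzero $\rho$.

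The Newton polytope of $\tilde\mu_i$ has dimension at least three and at most four vertices, so it is a tetrahedron. The Newton polytope of $\rho$ is therefore either a point or a scaled translate of both $T_2$ and $T_3$. The latter is impossible. Comparing coefficients gives $\rho=\pm\delta_s$.

If $\rho=\delta_s$, the positive and negative atoms give
$$\{\tilde a_i,\tilde b_1\}=\{a_i+s,b_1+s\},\qquad\{\tilde b_i,\tilde a_1\}=\{b_i+s,a_1+s\},\qquad i=2,3.$$
Intersecting over $i$ determines $\tilde b_1$ and $\tilde a_1$, and shows that the competitor is a shift. In the same way, $\rho=-\delta_s$ gives a swap, which Lemma B.3 excludes.

In each listed example, $g$ is a constant plus a nonzero finite signed measure $\zeta$. For the Laplace law, $g$ is a multiple of a point mass. For the logistic and Student laws, $g$ is integrable. For a mixture with common variance $v$, the function $h(y)+y^2/(2v)$ is convex, is not affine, and has bounded slope.

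If $\nu*g=0$ for such a $g$, the product of the Fourier transforms of $\nu$ and $\zeta$ vanishes away from the origin. The second factor is nonzero on some interval and the first is entire, so $\nu=0$. ∎

**Proof of Proposition 3.6.** (1) Let $F=p(y-f_t(x))/\tilde p(y-\tilde f_t(x))$. Use the selection probabilities $1/(1+F)$ and $F/(1+F)$, with a common propensity score.

(2) Replace the treated noise density by the one proportional to $e^{cy}p(y)$, for a small $c>0$. Its mean strictly increases. The conditional outcome density changes by a function of $t$ times $e^{cty}e^{-ctf_1(x)}$. These factors can be absorbed into pairwise selection, as in Lemma B.1.

(3) If $f_0$ is constant, replace it by $f_0+1$ and keep $p$ and $f_1$. Then $\chi_{\xi(x)}-\chi_{\tilde\xi(x)}$ does not depend on $x$, so (B.1) holds.

If $\tau$ is a nonzero constant and $p$ is bounded, take $\tilde p(y)\propto p(y)p(y-\tau/2)$, $\tilde f_0=f_0$ and $\tilde f_1=f_0+\tau/2$. The function $D_x$ in Lemma B.1 telescopes to zero, and the ATE is halved. ∎

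### B.4 Proof of Corollaries

**Proof of Corollary 3.7.** Let $X_1,\dots,X_6$ be independent copies of $X$. We first show that $(\xi(X_1),\dots,\xi(X_6))\notin N_p$ almost surely. In case 1, this vector has a density. In case 2, evaluation at six distinct points is a surjective linear map from the coefficients to $\mathbb R^{12}$, so the preimage of $N_p$ is null. Fubini's theorem then gives the claim for almost every coefficient vector.

Take any confusable competitor, and let $E$ be the set of full measure in (B.1). Suppose $F=\{x\in E:\tilde\tau(x)\ne\tau(x)\}$ has positive probability. Then some six distinct points in $F\times E^5$ have their configuration outside $N_p$. They satisfy (B.2), so Theorem 3.1(1) gives $\tilde\tau=\tau$ at the first point. This is a contradiction. ∎

**Proof of Corollary 3.8.** Suppose the observed laws agree. For almost every $x$ and almost every $y\in J_x$, the observed density is positive in both arms. The competitor's indicator must therefore also equal one there.

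Taking the ratio of the arms as in Lemma B.1 gives $D_x(y)=\alpha(x)+\beta(y)$ for almost every $y\in J_x$, for all $x$ in a set $E$ of full measure. For $x,x'\in E$, the analytic function $D_x-D_{x'}$ is thus constant on a set of positive measure, and hence on $\mathbb R$. This gives (B.1), which is the only consequence of confusability used in Theorem 3.1(1) and Corollary 3.7.

Finally, if $\log p$ is a polynomial of degree at least four, then $g$ is a polynomial of degree at least two. It satisfies Condition 1, as shown in the proof of Theorem 3.2. ∎
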